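# Resonance in Distributed SGDA: Fixed, Deterministic and Random Communication Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed stochastic gradient descent ascent (Distributed-SGDA) alternates local updates with averaging. Existing analyses ask how often the agents should communicate. We ask whether it matters that they communicate at regular intervals. On strongly-convex-strongly-concave problems with condition number $\kappa=L/\mu$, it matters a great deal.

With $K$ local steps of size $\eta$ in every round, there is a sharp threshold at $\eta L\approx2\sin(\pi/K)$, that is, at $\eta KL\approx2\pi$. Beyond it, a local rotation can resonate with the communication period, and the algorithm can converge to the plain average of the local saddle points. Minimization has no such threshold.

For a small constant relative error, the number of rounds needed is $\Theta(\kappa)$ with a fixed schedule, $\Theta(\log\kappa)$ with the best deterministic schedule, and $\Theta(1)$ with a random one. The update rule is the same in all three cases. The effect persists with i.i.d. data: $O(m)$ random rounds give $m$ agents the estimation rate of the pooled sample, while rounds of equal duration can give no gain over a single agent.

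## 1 Introduction

In distributed minimax learning, $m$ agents seek the saddle point $z^*=(x^*,y^*)$ of

$$\min_x\max_y\;F(x,y):=\frac1m\sum_{i=1}^m\mathbb E_{\xi\sim\mathcal D_i}[f_i(x,y;\xi)],\tag{1}$$

and agent $i$ holds $n$ samples from $\mathcal D_i$. Zhu et al. (2024) study the stability and population risk of Distributed-SGDA, which runs $T$ rounds of $K$ local steps and mixes the models through a matrix $W$ after each round. Their framework contains Local-SGDA and Local Decentralized SGDA (Local-DSGDA). They compare fixed and decaying learning rates, and treat the disagreement between agents as an error that accumulates with $K$.

Descent ascent differs from descent in that it rotates. An agent can travel far during a round and be back near its starting point when the round ends. The other agents then see no disagreement, and that agent's pull toward the solution is lost. This raises a question that bounds on accumulated disagreement cannot answer:

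> ***Does Distributed-SGDA depend on the rhythm of communication, and not only on its amount?***

Table 1 gives the answer.

**Table 1.** Rounds needed for relative squared error $\varepsilon$, with exact local gradients, full averaging and $\kappa\ge\varepsilon^{-4}$.

| Method | Schedule | Upper bound | Lower bound |
|---|---|---|---|
| Local extragradient (Beznosikov et al., 2022)ᵃ | fixed | $\widetilde O(\kappa/\sqrt\varepsilon)$ | |
| ProxSkip-GDA (Zhang et al., 2024)ᵇ | random | $O(\kappa\log\frac1\varepsilon)$ | |
| **Local-SGDA (Thm. 1)** | fixed | $O(\kappa\log\frac1\varepsilon)$ | $\Omega(\kappa\log\frac1\varepsilon)$ |
| **Local-SGDA (Thm. 1)** | deterministic | $O\big(\frac{\log\kappa}{\varepsilon}+\varepsilon^{-4}\big)$ | $\Omega\big(\frac{\log\kappa}{\varepsilon\log(1/\varepsilon)}\big)$ |
| **Local-SGDA (Thm. 1)** | random | $O(1/\varepsilon)$ | $\Omega(1/\varepsilon)$ |

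ᵃ Assumes bounded gradient dissimilarity at every point. ᵇ Uses control variates.

**Contribution.**

- *A sharp resonance threshold.* For fixed schedules, the worst-case limiting squared error jumps by a factor of order $\kappa$ when $\eta L$ crosses $2\sin(\pi/K)$.
- *Three round complexities.* We prove upper and lower bounds that match in $\kappa$ for each class of schedules. The upper bounds hold for nonlinear problems on any network. The main tool shows that logarithmically many sampling times approximate the time average of every almost nonexpansive sequence.
- *Consequences for learning.* One stability bound holds for all schedules, yet with i.i.d. data the schedule can change the estimation error by a factor of order $m$.

## 2 Related Work

**Distributed Minimax Optimization.** Deng and Mahdavi (2021) prove convergence rates for Local-SGDA, and Sun and Wei (2022) show that its fixed point is biased. Beznosikov et al. (2022) analyze local extragradient on general networks. Wang and Kale (2026) sharpen that analysis for monotone problems and introduce a proximal local solver. Zhang et al. (2024) combine random communication with control variates; their bound is better than ours when $\varepsilon\ll1/\kappa$. These round bounds grow polynomially with the smoothness. Proximal methods can avoid that dependence by changing the local problem, whereas our upper and lower bounds concern the unmodified update.

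For minimization, Malinovsky et al. (2020) analyze both periodic and geometrically distributed rounds. Patel et al. (2024) and Mangold et al. (2025) study the fixed-point bias. We know of no earlier separation between these classes of schedules for Local-SGDA.

**Generalization for Minimax Optimization.** Farnia and Ozdaglar (2021) and Lei et al. (2021) adapt the stability method of Hardt et al. (2016) to minimax problems. Zhu et al. (2023, 2024) treat the distributed case. Our short stability proof follows Le Bars et al. (2024), who obtained topology-free bounds for decentralized SGD.

**Resonance and Sampling.** Yorke (1969) proved that a periodic orbit of an $L$-Lipschitz field has period at least $2\pi/L$. We adapt the discrete Wirtinger argument of Busenberg et al. (1989) to orbits that only nearly close. Irregular timing is a known remedy for aliasing (Shapiro and Silverman, 1960) and for resonance in Hamiltonian Monte Carlo (Mackenzie, 1989; Bou-Rabee and Sanz-Serna, 2017; Wang and Wibisono, 2023). Our sampling lemma combines a random choice in the style of Alon and Roichman (1994) with the near-monotonicity of inner products that underlies nonlinear ergodic theory (Baillon, 1975). Our deterministic lower bound uses a rank theorem of Alon (2009).

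## 3 Problem Formulation

### 3.1 Distributed-SGDA Framework

Write $z=(x,y)$ and $V_i(z;\xi)=(\nabla_xf_i,-\nabla_yf_i)$. In round $t$, each agent takes $K_t\ge1$ steps

$$z_i\leftarrow z_i-\eta^t_k\,V_i(z_i;\xi),\qquad k=0,\dots,K_t-1,$$

with $\xi$ drawn independently and uniformly from its own dataset. All agents then set $z_i\leftarrow\sum_hW_{ih}z_h$. The stack of local models after round $t$ is $\mathbf z^t$, and the output is the average $\bar z^T$. Stacks carry the norm $\|\mathbf z\|^2=\frac1m\sum_i\|z_i\|^2$. Local-SGDA is the case $W=P$, where every entry of $P$ is $1/m$.

**Definition 1 (Schedule).** A schedule specifies $T$, the numbers $K_t$, and learning rates $\eta^t_k\in(0,2\mu/L^2]$. The *duration* of round $t$ is $\tau_t=\sum_k\eta^t_k$. A schedule is

- *fixed* if it uses a single $K$ and a single $\eta$;
- *deterministic* if it is any list chosen in advance;
- *random* if the list is drawn independently of the data and of the sampling, with $T$ nonrandom.

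Padding with zero learning rates turns a deterministic schedule into a learning-rate choice for the algorithm $\mathcal A(T,K,W)$ of Zhu et al. (2024).

### 3.2 Assumptions and Notations

**Assumption 1 (Mixing matrix).** $W$ is symmetric, nonnegative and doubly stochastic, with $\lambda:=\|W-P\|_2<1$.

**Assumption 2 (Losses).** Each $f_i(\cdot\,;\xi)$ is $\mu$-strongly-convex-strongly-concave and $L$-smooth on the whole space, and $\kappa=L/\mu\ge4$.

Thus each $V_i(\cdot\,;\xi)$ is $\mu$-strongly monotone and $L$-Lipschitz. Both assumptions hold throughout. Let $V_i=\mathbb E_\xi V_i(\cdot\,;\xi)$, and define

$$\zeta^2=\frac1m\sum_i\|V_i(z^*)\|^2,\qquad\sigma^2=\frac1m\sum_i\mathbb E_\xi\|V_i(z^*;\xi)-V_i(z^*)\|^2.$$

*Remark 1.* Assumption 2 allows a step to multiply squared distances by exactly $1-2\eta\mu+\eta^2L^2$ (Appendix A.1). So $\eta\le2\mu/L^2$ is precisely the range in which every step is nonexpansive. The larger range $\eta\le2/(L+\mu)$ used by Zhu et al. (2024) does not ensure this in the presence of rotation. We use none of their lemmas.

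### 3.3 Accuracy and Round Complexity

Sections 4.1–4.4 use the exact operators $V_i$. This is Distributed-SGDA itself when each $\mathcal D_i$ is a point mass. Section 4.5 restores sampling.

**Definition 2 (Round complexity).** Let $R=\max\{\|\mathbf z^0-\mathbf z^*\|,\ \zeta/\mu\}$, where $\mathbf z^*=(z^*,\dots,z^*)$. A schedule is *$\varepsilon$-accurate* if

$$\mathbb E\|\bar z^T-z^*\|^2\le\varepsilon R^2$$

for every problem, dimension and initialization. The least $T$ of an $\varepsilon$-accurate schedule in each class is denoted $T_{\rm fix}$, $T_{\rm det}$ or $T_{\rm rand}$.

Solving the local problems and averaging once already gives error at most $\zeta/\mu$. Hence $\varepsilon$ measures what further communication buys. The weak and strong primal-dual (PD) population risks are at most $\frac{L^2}{2\mu}\mathbb E\|\bar z^T-z^*\|^2$, so all our upper bounds also control them.

## 4 Theoretical Results

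Below, $c,C,\varepsilon_0$ are positive absolute constants. Every lower bound uses a common initial point for all agents.

### 4.1 Round Complexity of Local-SGDA

**Theorem 1 (Three complexities).** *Let $W=P$, let $m$ be a multiple of $4$, and let $\varepsilon\le\varepsilon_0$ and $\kappa\ge\varepsilon^{-4}$. Then*

$$T_{\rm fix}=\Theta\Big(\kappa\log\frac1\varepsilon\Big),\qquad\frac{c\log\kappa}{\varepsilon\log(1/\varepsilon)}\le T_{\rm det}\le C\Big(\frac{\log\kappa}{\varepsilon}+\frac1{\varepsilon^4}\Big),\qquad T_{\rm rand}=\Theta\Big(\frac1\varepsilon\Big).$$

### 4.2 Fixed Schedules

**Theorem 2 (Resonance threshold).** *For a fixed schedule with $K\ge2$, let $\vartheta=\eta L/(2\sin(\pi/K))$.*

*(i) If $\eta\le\mu/L^2$ and $\vartheta<1$, then with $\chi=1/(1-\vartheta)$,*

$$\|\mathbf z^T-\mathbf z^*\|\le e^{-\eta\mu KT/2}\|\mathbf z^0-\mathbf z^*\|+\frac{8\chi\zeta}{\mu}\sqrt{\frac{\eta\mu K}{1-\lambda}}.$$

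*(ii) If $\eta\le\mu/L^2$ and there is no variable $y$, the same bound holds with $\chi=1$ for every $K$.*

*(iii) If $\vartheta\ge(1-\kappa^{-2})^{-1/2}$ and $m$ is even, there is a quadratic problem with $x,y\in\mathbb R$ and $\zeta>0$ on which, for every $W$, $\bar z^T$ converges to the average of the local saddle points. This limit is at distance at least $\zeta/(4\mu)$ from $z^*$, and its PD risk is at least $\kappa^2\zeta^2/(768\mu)$.*

*Remark 2.* The threshold is located within a factor $1+O(\kappa^{-2})$. For a fixed network and any constant $\vartheta<1$, the limiting squared error is $O(\zeta^2/(\kappa\mu^2))$. Just above $\vartheta=1$ it can be $\Omega(\zeta^2/\mu^2)$. By (ii), the jump is caused by the game and not by ill-conditioning alone.

### 4.3 Random Schedules

**Theorem 3 (Random rounds).**

*(i) Let $\eta\le\mu/L^2$ and $T\le1/(\eta\mu)$. Draw $K_t$ independently from the geometric law on $\{1,2,\dots\}$ with success probability $p_t=\frac{\eta\mu t}{2(1-\eta\mu)}$. Then*

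$$\mathbb E\|\mathbf z^T-\mathbf z^*\|^2\le\frac{2\|\mathbf z^0-\mathbf z^*\|^2}{(T+1)(T+2)}+\frac{4\zeta^2}{\mu^2(1-\lambda)(T+2)}.$$

*(ii) Under the hypotheses of Theorem 1, every $\varepsilon$-accurate random schedule has $T\ge c/\varepsilon$.*

***Local-DSGDA.*** By (i), $\lceil5/((1-\lambda)\varepsilon)\rceil$ rounds suffice, whatever the value of $L$. The agents need only share a random seed.

### 4.4 Deterministic Schedules

**Theorem 4 (Deterministic rounds).**

*(i) Let $\varepsilon\le1/2$ and $\eta\mu\le\min\{\kappa^{-2},c(1-\lambda)\varepsilon^4\}$. There is a deterministic schedule with constant learning rate $\eta$ and*

$$T\le C\Big(\frac1\varepsilon\log\frac1{\eta\mu}+\frac1{(1-\lambda)\varepsilon^4}\Big)$$

*such that $\|\mathbf z^T-\mathbf z^*\|^2\le\varepsilon R^2$ for every problem and initialization.*

*(ii) Let $m$ be even, $\varepsilon\le\varepsilon_0$ and $\kappa\ge\varepsilon^{-4}$. For every $W$, each $\varepsilon$-accurate deterministic schedule has $T\ge c\log\kappa/(\varepsilon\log(1/\varepsilon))$.*

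*Remark 3.* Part (i) does not follow from Theorem 3 by fixing the seed, because one list must work for all nonlinear problems in all dimensions. Both halves of Theorem 4 view the communication times as the nodes of a quadrature rule. A schedule works when these nodes integrate oscillations of frequency up to $L$ accurately, and logarithmically many nodes are necessary and sufficient for that.

### 4.5 Stability and Population Error

Now let the agents sample from independently drawn datasets. They start from a common point at distance $D$ from the population saddle point $z^*$.

**Theorem 5 (Stability and population error).**

*(i) Suppose $\|V_i(z;\xi)-V_i(z;\xi')\|\le2G$ always, and all learning rates are at most $\mu/L^2$. For every schedule and every $W$, replacing one sample at each agent moves the output by at most $4G/(\mu n)$ in expectation.*

*(ii) Take an $\varepsilon$-accurate schedule with constant $\eta\le\mu/(2L^2)$, and prepend $K_0\ge0$ steps to its first round. Then*

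$$\mathbb E\|\bar z^T-z^*\|^2\le C\Big[\frac{\sigma^2}{\mu^2mn}+\varepsilon\Big(e^{-\eta\mu K_0}D^2+\frac{\zeta^2+\sigma^2/n}{\mu^2}\Big)+\frac{\eta L^2}{\mu}\Big(D^2+\frac{\zeta^2+\sigma^2}{\mu^2}\Big)\Big].$$

**Theorem 6 (Resonance with i.i.d. data).** *Let $n\ge2$ and $\kappa\ge400n$. Take a deterministic schedule of $T\le\kappa/(200n)$ rounds of equal duration. There are a loss and a distribution, common to all agents, with $\sigma\le\mu$ and $D\le1/\sqrt n$, such that for every $m$ and $W$,*

$$\mathbb E\|\bar z^T-z^*\|^2\ge\frac1{100n}.$$

***Local-SGDA.*** On the class of Theorem 6 we have $\zeta=0$. Theorems 3(i) and 5(ii), with $\varepsilon=1/m$ and small $\eta$, give error $O(1/(mn))$ in $5m$ random rounds. When $\kappa\ge1000mn$, the same number of equal rounds can leave the single-agent error $\Omega(1/n)$.

## 5 A Worked Example

Identify $(x,y)$ with $x+\mathrm iy$. Take two agents with $V_1(z)=az+1$ and $V_2(z)=z-1$, where $a=1+\mathrm i\omega$, so that $z^*=0$. As $\eta\to0$ with fixed duration $\tau$, the limit point of Local-SGDA becomes

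$$z_\infty=\frac{(1-e^{-\tau})-(1-e^{-a\tau})/a}{2-e^{-\tau}-e^{-a\tau}}.$$

For $\omega=100$ this formula gives:

| $\omega\tau$ | $\pi$ | $2\pi$ | $3\pi$ | $4\pi$ |
|---|---|---|---|---|
| $\lvert z_\infty\rvert$ | 0.018 | 0.500 | 0.046 | 0.500 |

Increasing the number of local steps by half, from $\omega\tau=2\pi$ to $3\pi$, reduces the error tenfold.

## 6 Conclusion

**Regular or irregular rounds?** On ill-conditioned games, irregular rounds are better in the worst case. Varying the round lengths reduces the dependence on the condition number from linear to logarithmic, and randomizing them removes it.

**What remains open?** The deterministic bounds differ by a factor $\log(1/\varepsilon)$ and an additive $\varepsilon^{-4}$. We have not optimized the constants or shown that the dependence on $\lambda$ is tight. The lower bounds do not cover schedules that include expansive steps.

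---

Appendix A collects the tools. Appendices B, C and D treat fixed, random and deterministic schedules. Appendix E proves Theorem 1, and Appendix F proves Theorems 5 and 6.

## A Preliminary

### A.1 Notation

By rescaling and translating, assume $\mu=1$, $L=\kappa$ and $z^*=0$. We drop the boldface for stacks and put $Q=I-P$ and $\gamma=1-\lambda$. Let $V$ be the stacked operator, $g=V(0)$ and $\Psi=I-\eta V$. Then $Pg=0$ and $\|g\|=\zeta$.

For the lower bounds, identify $(x,y)$ with $x+\mathrm iy\in\mathbb C^d$. Given a real symmetric $H$, a number $\alpha\ge1$ and $b\in\mathbb C^d$, the loss

$$\tfrac\alpha2\|x\|^2-\tfrac\alpha2\|y\|^2-x^\top Hy+\langle\operatorname{Re}b,x\rangle-\langle\operatorname{Im}b,y\rangle$$

has operator $(\alpha I+\mathrm iH)z+b$. It satisfies Assumption 2 when $\|\alpha I+\mathrm iH\|\le\kappa$. The scalar case with $\alpha=1$ and modulus $\kappa$ is the example in Remark 1.

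### A.2 Technical Tools

For $\eta\le\kappa^{-2}$, strong monotonicity and the Lipschitz bound give

$$\|\Psi z-\Psi z'\|^2\le(1-2\eta+\eta^2\kappa^2)\|z-z'\|^2\le(1-\eta)\|z-z'\|^2.\tag{2}$$

Since $\Psi0=-\eta g$, taking $z'=0$ yields

$$\|\Psi z\|^2+2\eta\langle g,\Psi z\rangle\le(1-\eta)\|z\|^2,\qquad\|\Psi z\|\le(1-\eta/2)\|z\|+\eta\zeta.\tag{3}$$

Assumption 1 and $Pg=0$ give

$$\|Wz\|^2\le\|z\|^2-\gamma\|Qz\|^2,\qquad\|z-Wz\|\le2\|Qz\|,\qquad|\langle g,z\rangle|\le\zeta\|Qz\|.\tag{4}$$

In particular, steps and mixing both preserve every centered ball of radius at least $2\zeta$.

**Lemma 1 (Alon, 2009).** *Let $N^{-1/2}\le\beta<1/4$. A real $N\times N$ matrix with unit diagonal and off-diagonal entries of absolute value at most $\beta$ has rank at least $c\log N/(\beta^2\log(1/\beta))$.*

### A.3 Important Lemmas

The *flow run* of a schedule replaces each step of size $\eta$ by the solution of $\dot z=-V(z)$ over time $\eta$.

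**Lemma 2 (Discretization).** *Let $V_i(z)=A_iz+g_i$ with $A_i=I+\mathrm iH_i$ and $\|A_i\|\le\ell\le\kappa/2$. Suppose the stacks $(g_i)$ and $z^0$ have norm at most $\rho$. For any schedule, the discrete run and the flow run stay within $4\ell^2\rho/\kappa^2$ of each other.*

*Proof.* Along the flow, $\frac d{ds}\|z\|\le-\|z\|+\rho$, so the flow run stays in the ball of radius $\rho$. There $\|\ddot z\|\le\ell(\ell+1)\rho\le2\ell^2\rho$, so one step has local error at most $\eta^2\ell^2\rho$.

Since $\eta\le2/\kappa^2\le\ell^{-2}$, the map $\Psi$ is $(1-\eta/2)$-Lipschitz, as in (2). The distance $\delta$ between the runs therefore satisfies

$$\delta^+\le(1-\eta/2)\delta+2\eta\ell^2\rho/\kappa^2.$$

Mixing does not increase $\delta$. Induction finishes the proof. ∎

**Lemma 3 (Sampling).** *Let $B,M,K$ be positive integers with $M\ge\max\{2,\ln(2BK)\}$, and put $T=BM$ and $N=TK$. There are integers $s_t\in((t-1)K,tK]$, $1\le t\le T$, with the following property.*

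*Let $(u_k)$ be any $N$-periodic sequence in a Euclidean space with $\|u_k\|\le r$. Suppose that, for some $N$-periodic $e_k\ge0$,*

$$\langle u_k,u_l\rangle\le\langle u_{k+1},u_{l+1}\rangle+e_k+e_l\qquad\text{for all }k,l.\tag{5}$$

*Then, with $\mathcal E=\sum_{k=1}^Ne_k$,*

$$\Big\|\frac1T\sum_{t=1}^Tu_{s_t}-\frac1N\sum_{k=1}^Nu_k\Big\|^2\le\frac{26r^2}{B}+\frac{10\,\mathcal E}{M}.$$

*Proof.* Put $U=BK$, $\bar u=\frac1N\sum_{k=1}^Nu_k$ and $a(h)=\frac1T\sum_tu_{s_t+h}$. We first show that $a(h)$ is close to $\bar u$ for a typical shift $h$, and then use (5) to pass to $h=0$.

*Step 1: choice of the times.* Draw each $s_t$ independently and uniformly from its interval. For $0\le b<M$ and $1\le v\le U$, set

$$\nu_b(v)=\tfrac1B\mathbf 1\{bU+v\in\{s_1,\dots,s_T\}\}-\tfrac1U,\qquad\hat\nu_b(\theta)=\sum_{v=1}^U\nu_b(v)e^{\mathrm i\theta v}.$$

Here $\theta$ ranges over the $2U$ multiples of $\pi/U$ in $[0,2\pi)$.

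Let $X$ be the real or the imaginary part of $\sqrt B\,\hat\nu_b(\theta)$. It is $B^{-1/2}$ times a centered sum of $B$ independent variables in $[-1,1]$. Hoeffding's lemma gives $\mathbb Ee^{sX}\le e^{s^2/2}$. Averaging over $s\sim\mathcal N(0,1/2)$ gives $\mathbb Ee^{X^2/4}\le\sqrt2$. By Cauchy–Schwarz, $\mathbb Ee^{B|\hat\nu_b(\theta)|^2/8}\le\sqrt2$.

Different values of $b$ are independent, so

$$\mathbb E\sum_\theta\exp\Big(\frac B8\sum_b|\hat\nu_b(\theta)|^2\Big)\le2U\cdot2^{M/2}\le e^{1.35M}.$$

We can therefore fix times for which

$$\frac1M\sum_b|\hat\nu_b(\theta)|^2\le\frac{11}B\qquad\text{for every }\theta.\tag{6}$$

*Step 2: typical shifts.* For $1\le v\le2U$, expand $u_{bU+v}=\sum_\theta\hat u_b(\theta)e^{\mathrm i\theta v}$. Parseval's identity gives $\sum_\theta\|\hat u_b(\theta)\|^2\le r^2$. For $0\le h<U$,

$$a(h)-\bar u=\frac1M\sum_b\sum_{v=1}^U\nu_b(v)u_{bU+v+h}=\sum_\theta e^{\mathrm i\theta h}\,\frac1M\sum_b\hat\nu_b(\theta)\hat u_b(\theta).$$

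Apply Parseval to the last expression over $0\le h<2U$, then Cauchy–Schwarz in $b$ and (6). This gives

$$\frac1U\sum_{h=0}^{U-1}\|a(h)-\bar u\|^2\le\frac{22r^2}B.\tag{7}$$

Extend the set $\{s_t\}$ with period $N$. Any $U$ consecutive integers contain between $B-1$ and $B+1$ of its points. Hence $A_\pm=\frac1U\sum_{h=0}^{U-1}a(\pm h)$ gives each $u_k$ a weight within $1/(BN)$ of $1/N$, and

$$\|A_\pm-\bar u\|\le r/B.\tag{8}$$

*Step 3: the zero shift.* For $0\le h<U$, iterating (5) gives

$$\langle u_k,u_l\rangle\le\langle u_{k+h},u_{l+h}\rangle+\sum_{v=0}^{h-1}(e_{k+v}+e_{l+v}).$$

When $k$ is averaged over the points $s_t$, or over a translate of them, $\sum_ve_{k+v}$ has mean at most $(B+1)\mathcal E/T\le2\mathcal E/M$. When $k$ is averaged over a full period, its mean is at most $\mathcal E/M$.

First average both $k$ and $l$ over the $s_t$. Then average $k$ over the $s_t-h$ and $l$ over a period. The results are

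$$\|a(0)\|^2\le\|a(h)\|^2+\frac{4\mathcal E}M,\qquad\langle a(-h),\bar u\rangle\le\langle a(0),\bar u\rangle+\frac{3\mathcal E}M.$$

Expanding $\|a(0)-\bar u\|^2$ and averaging over $h$, we get

$$\|a(0)-\bar u\|^2\le\frac1U\sum_{h=0}^{U-1}\|a(h)-\bar u\|^2+2\langle A_+-A_-,\bar u\rangle+\frac{10\mathcal E}M.$$

Now apply (7) and (8). ∎

## B Proof for Fixed Schedules

### B.1 Proof of Theorem 2(i) and (ii)

Put $\tau=\eta K$. By (2), the round map $W\Psi^K$ is a contraction with factor $e^{-\tau/2}$. Let $z_0$ be its fixed point. Then

$$\|z^T\|\le e^{-\tau T/2}\|z^0\|+2\|z_0\|,$$

so it suffices to prove $\|z_0\|\le4\chi\zeta\sqrt{\tau/\gamma}$. For $\tau>1$ this holds because $\|z_0\|\le2\zeta$. Assume $\tau\le1$.

Let $z_k=\Psi^kz_0$, so that $z_0=Wz_K$. Set $j=z_K-z_0$ and $\hat z=\frac1K\sum_{k=1}^Kz_k$. We claim that

$$\|\hat z-z_K\|\le\chi\|j\|.\tag{9}$$

*Proof of (9) in case (i).* For a sequence indexed by $0\le k<K$, let $\operatorname{sd}$ be its root-mean-square deviation from its mean. This is a seminorm. Since $\operatorname{sd}(u)^2=\frac1{2K^2}\sum_{k,l}\|u_k-u_l\|^2$, the increments $\Delta_k=z_{k+1}-z_k=-\eta V(z_k)$ satisfy $\operatorname{sd}(\Delta)\le\eta\kappa\operatorname{sd}(z)$.

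The sequence $p_k=z_k-kj/K$ has $p_K=p_0$, and its increments are the centered $\Delta_k$. The smallest nonzero eigenvalue of the cycle Laplacian is $4\sin^2(\pi/K)$, so $2\sin(\pi/K)\operatorname{sd}(p)\le\operatorname{sd}(\Delta)$. Also $\operatorname{sd}(k)\le K/\sqrt{12}$. Therefore

$$\operatorname{sd}(\Delta)\le\eta\kappa\big(\operatorname{sd}(p)+\|j\|/\sqrt{12}\big)\le\vartheta\operatorname{sd}(\Delta)+\eta\kappa\|j\|/\sqrt{12}.$$

Now $z_K-\hat z=\frac1K\sum_kk\Delta_k$, the mean of $\Delta_k$ is $j/K$, and $\eta\kappa K\le2\pi\vartheta$. Splitting off the mean and using Cauchy–Schwarz,

$$\|z_K-\hat z\|\le\frac{\|j\|}2+\frac K{\sqrt{12}}\operatorname{sd}(\Delta)\le\Big(\frac12+\frac{\pi\vartheta}{6(1-\vartheta)}\Big)\|j\|\le\frac{\|j\|}{1-\vartheta}.$$

*Proof of (9) in case (ii).* Here $V=\nabla h$ for a convex $\kappa$-smooth $h$, and $\eta\le1/\kappa$. The values $h(z_k)$ are nonincreasing, and the standard gradient descent inequality gives

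$$\|z_{k+1}-z_K\|^2\le\|z_k-z_K\|^2-2\eta\big(h(z_{k+1})-h(z_K)\big).$$

Thus $\|z_k-z_K\|\le\|j\|$ for $0\le k\le K$, which proves (9).

*Conclusion.* Put $\delta=\|Qz_K\|$. By (4) and (9), we have $\|Q\hat z\|\le3\chi\delta$ and $\|z_K\|^2-\|z_0\|^2\ge\gamma\delta^2$. Summing the first inequality of (3) over the round gives

$$\gamma\delta^2+\eta\sum_{k=0}^{K-1}\|z_k\|^2\le-2\tau\langle g,\hat z\rangle\le6\chi\tau\zeta\delta\le\gamma\delta^2+\frac{9\chi^2\tau^2\zeta^2}\gamma.$$

So some $k$ has $\|z_k\|\le3\chi\zeta\sqrt{\tau/\gamma}$. Finally, (3) gives $\|z_0\|\le\|z_K\|\le\|z_k\|+\tau\zeta$, and $\tau\le\chi\sqrt{\tau/\gamma}$. ∎

### B.2 Proof of Theorem 2(iii)

Define $a_j\in\mathbb C$ by $1-\eta a_j=(1-\eta)e^{2\pi\mathrm ij/K}$. Then

$$|a_j|^2=1+\frac{4(1-\eta)}{\eta^2}\sin^2\frac{\pi j}K,\qquad\operatorname{Re}a_j=1+\frac\eta2\big(|a_j|^2-1\big).$$

The hypothesis on $\vartheta$ gives $|a_1|\le\kappa$. At $j=\lfloor K/2\rfloor$ we have $|a_j|^2\ge3(1-\eta)/\eta^2>\kappa^2$. Concavity of the sine gives $|a_{j+1}|\le2|a_j|$ for $1\le j<\lfloor K/2\rfloor$. Hence some $a=a_j$ satisfies $\kappa/2\le|a|\le\kappa$ and $1\le\operatorname{Re}a\le2$.

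Give half the agents $V_i(z)=az+1$ and the rest $V_i(z)=z-1$. Then $z^*=0$ and $\zeta=1$, and the local saddle points $z_i^*$ are $-1/a$ and $1$.

For both kinds of agent, $K$ steps map $z$ to $qz+(1-q)z_i^*$ with the same $q=(1-\eta)^K$. Mixing preserves the average, so

$$\bar z^T=q^T\bar z^0+(1-q^T)z_\infty,\qquad z_\infty=\tfrac12(1-1/a),\qquad\tfrac14\le|z_\infty|\le\tfrac34.\tag{10}$$

The average operator is multiplication by $a'=(1+a)/2$. The duality gap at $z_\infty$ is therefore $|a'z_\infty|^2/(2\operatorname{Re}a')\ge\kappa^2/768$. ∎

## C Proof for Random Schedules

### C.1 Proof of Theorem 3(i)

Condition on the start $z_0$ of round $t$, and let $z_k=\Psi^kz_0$. This orbit is bounded. By (3),

$$(1-\eta)\big(\|z_k\|^2-\|z_{k-1}\|^2\big)\le-\eta\big(\|z_k\|^2+2\langle g,z_k\rangle\big).$$

Multiply by $\Pr(K_t\ge k)=\Pr(K_t=k)/p_t$ and sum over $k\ge1$. With $h=\eta/((1-\eta)p_t)=2/t$, the result is

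$$(1+h)\,\mathbb E\|z_{K_t}\|^2\le\|z_0\|^2-2h\,\mathbb E\langle g,z_{K_t}\rangle.$$

By (4),

$$(1+h)\,\mathbb E\|Wz_{K_t}\|^2\le\|z_0\|^2+\max_\delta\big(2h\zeta\delta-(1+h)\gamma\delta^2\big)=\|z_0\|^2+\frac{h^2\zeta^2}{(1+h)\gamma}.$$

Hence $E_t=\mathbb E\|z^t\|^2$ satisfies $(t+1)(t+2)E_t\le t(t+1)E_{t-1}+4\zeta^2/\gamma$. Summing over $t$ proves the bound. ∎

### C.2 Proof of Theorem 3(ii)

Let $\omega=\sqrt T$. Give a quarter of the agents $(1+\mathrm i\omega)z-\mathrm i$, another quarter $(1-\mathrm i\omega)z+\mathrm i$, and the rest $z$. Start at $1$, so that $R=1$.

In the flow run, a round of duration $\tau$ maps a real $u$ to $au+b$, where

$$a=e^{-\tau}\cos^2\frac{\omega\tau}2,\qquad b=\frac12\int_0^\tau e^{-s}\sin(\omega s)\,ds.$$

Put $\alpha=e^{-\tau}\sin^2(\omega\tau/2)$ and $q=1-e^{-\tau}$. Then $1-a=\alpha+q$, and integration by parts gives

$$\omega b=\alpha+\int_0^\tau e^{-s}\sin^2\frac{\omega s}2\,ds.$$

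We claim that, for an absolute $c_0\in(0,1)$,

$$\frac b{1-a}\ge\frac{c_0}\omega\min\{1,\ \omega^2(1-a)\}.\tag{11}$$

If $\omega\tau\le\pi$, then $\alpha\ge e^{-\pi}\pi^{-2}\omega^2q^2$. One of $\alpha$ and $q$ is at least $(1-a)/2$, and in either case $\omega b\ge\alpha$ gives (11).

If $\omega\tau>\pi$, split $[0,\tau]$ into consecutive intervals of length $\pi/\omega\le\pi$ and a remainder. On each full interval, $\sin^2(\omega s/2)$ has mean $1/2$ and $e^{-s}$ varies by a factor at most $e^\pi$. The full intervals carry at least half of $\int_0^\tau e^{-s}ds=q$. Thus $\omega b\ge\alpha+e^{-\pi}q/4$, which again gives (11).

For any realization of the schedule, the flow output is

$$w_0+\sum_{t=1}^Tw_t\frac{b_t}{1-a_t},\qquad w_0=\prod_{t=1}^Ta_t,\qquad w_t=(1-a_t)\prod_{t'>t}a_{t'}.$$

The weights are nonnegative and sum to one, and every $b_t\ge0$. Rounds with $w_t<1/(2T)$ carry total weight less than $1/2$. Every other round has $1-a_t\ge1/(2T)$, so its coefficient is at least $c_0/(2\sqrt T)$ by (11). The output is therefore at least $c_0/(4\sqrt T)$.

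If $T\le c_0^2/(64\varepsilon)$, this is at least $2\sqrt\varepsilon$. Also $1+\omega^2\le\kappa$, so by Lemma 2 discretization changes the output by at most $4/\kappa<\sqrt\varepsilon$. The schedule is not $\varepsilon$-accurate. ∎

## D Proof for Deterministic Schedules

### D.1 Proof of Theorem 4(i)

**Lemma 4 (One epoch).** *Let $\eta\le\kappa^{-2}$. Let $B\ge10^6$ and $M\ge B^3/\gamma+\ln(8/\eta)$ be integers with $T=BM\le1/\eta$. Put $K=\lceil3/(\eta T)\rceil$ and $N=TK$. Run $N$ steps, mixing after the steps $s_1,\dots,s_T$ of Lemma 3. If $\|z_0\|\le\rho$ and $\zeta\le\rho\sqrt B/1000$, then $\|z_N\|\le\rho/2$.*

*Proof.* We have $3\le\eta N\le4$, so $2BK\le8/\eta$ and Lemma 3 applies. Write $w_k=\Psi z_{k-1}$. At mixing times let $z_k=Ww_k$ and $d_k=\|Qw_k\|$. At other times let $z_k=w_k$ and $d_k=0$. Define

$$\Gamma=\max_{1\le q\le N}2\eta\Big|\sum_{k=1}^q\langle g,w_k\rangle\Big|,\qquad r^2=\rho^2+\Gamma.$$

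*Energy bounds.* By (3) and (4),

$$\|z_k\|^2+\gamma d_k^2\le\|w_k\|^2\le(1-\eta)\|z_{k-1}\|^2-2\eta\langle g,w_k\rangle.\tag{12}$$

Summing gives $\|z_k\|,\|w_k\|\le r$ and $\gamma\sum_kd_k^2\le r^2$. Hence

$$\sum_kd_k\le r\sqrt{T/\gamma}.\tag{13}$$

Unroll (12) and sum by parts against the increasing weights $(1-\eta)^{N-k}\le1$. This gives

$$\|z_N\|^2\le e^{-3}\rho^2+2\Gamma.\tag{14}$$

*Checking (5).* Fix $q$. Let $u_k=w_k$ for $1\le k\le q$ and $u_k=0$ for $q<k\le N$. Set $e_q=e_N=2r^2$, set $e_k=0$ for $q<k<N$, and set

$$e_k=2rd_k+\tfrac12\big(\|z_k\|^2-\|w_{k+1}\|^2\big)_+\qquad(1\le k<q).$$

Extend both sequences periodically. If $k$ or $l$ equals $q$ or $N$, then (5) holds because all inner products lie in $[-r^2,r^2]$. If one of them lies strictly between $q$ and $N$, both inner products vanish.

In the remaining case $1\le k,l<q$, inequality (4) gives

$$\langle w_k,w_l\rangle\le\langle z_k,z_l\rangle+2r(d_k+d_l).$$

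Squaring $\|w_{k+1}-w_{l+1}\|\le\|z_k-z_l\|$ gives

$$\langle z_k,z_l\rangle\le\langle w_{k+1},w_{l+1}\rangle+\tfrac12\big(\|z_k\|^2-\|w_{k+1}\|^2\big)+\tfrac12\big(\|z_l\|^2-\|w_{l+1}\|^2\big).$$

Together these prove (5).

*Bounding $\mathcal E$.* Since $\|z_k\|\le\|w_k\|$, the numbers $\|z_k\|^2-\|w_{k+1}\|^2$ for $1\le k<q$ sum to at most $r^2$. By (12), each is at least $-2\eta\zeta r$. Their positive parts therefore sum to at most $r^2+8\zeta r$. Using (13), $T\ge B\ge10^6$ and $\zeta\le r\sqrt T/1000$, we get

$$\mathcal E\le4.5r^2+4\zeta r+2r^2\sqrt{T/\gamma}\le3r^2\sqrt{T/\gamma}.$$

Thus $10\mathcal E/M\le30r^2\sqrt{B/(M\gamma)}\le30r^2/B$.

*Bounding $\Gamma$.* By Lemma 3, the two averages of $u$ differ by at most $8r/\sqrt B$. By (4) and (13),

$$\Big|\Big\langle g,\frac1T\sum_tu_{s_t}\Big\rangle\Big|\le\frac{\zeta r}{\sqrt{T\gamma}}\le\frac{\zeta r}{\sqrt B}.$$

These bounds hold for every $q$, so

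$$\Gamma\le2\eta N\cdot\frac{9\zeta r}{\sqrt B}\le0.072\,\rho r.$$

Since $r\ge\rho$ and $r^2=\rho^2+\Gamma$, it follows that $r\le1.072\rho$ and $\Gamma\le0.08\rho^2$. Then (14) gives $\|z_N\|^2\le\rho^2/4$. ∎

Now run epochs $j=0,\dots,\lceil\log_4(1/\varepsilon)\rceil-1$ with

$$\rho_j=2^{-j}R,\qquad B_j=10^64^j,\qquad M_j=\lceil B_j^3/\gamma+\ln(8/\eta)\rceil.$$

The schedule does not depend on $R$. We have $\rho_j\sqrt{B_j}/1000=R\ge\zeta$ and $B_j\le10^6/\varepsilon$. The bound $\eta\le c\gamma\varepsilon^4$ ensures $\eta B_jM_j\le1$ when $c$ is small enough.

By Lemma 4, the final norm is at most $\sqrt\varepsilon R$. Add one mixing at the end if there is none; this cannot increase the norm. The number of rounds is at most

$$1+\sum_jB_jM_j=O\Big(\frac1\varepsilon\log\frac1\eta+\frac1{\gamma\varepsilon^4}\Big).\qquad∎$$

### D.2 Proof of Theorem 4(ii)

Let $\Lambda=\sum_t\tau_t$. If $\Lambda\le1$, the problem $V_i(z)=z$ started at $1$ has error at least $e^{-2}$, so the schedule is not $\varepsilon$-accurate. Assume $\Lambda>1$.

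Let $r_t=\sum_{t'>t}\tau_{t'}$ be the time remaining after round $t$. Put

$$\beta=2\sqrt\varepsilon,\qquad N=\lceil\kappa^{1/4}\rceil,\qquad\Omega=\{2j/\beta:j\in\mathbb Z,\ |j|<N\},\qquad\phi(\omega)=\int_0^\Lambda e^{-(1+\mathrm i\omega)s}ds.$$

Then $\phi(0)>0.6$, and $|\phi(\omega)|\le2/|\omega|\le\beta$ on the rest of $\Omega$. Let $\beta_*$ be the distance in $\ell^\infty(\Omega)$ from $\phi$ to the complex span of the $T$ functions $\omega\mapsto e^{-\mathrm i\omega r_t}$.

*Case 1: $\beta_*\le\beta$.* Some $p$ in this span has $|p(0)|\ge1/2$ and $|p|\le2\beta$ elsewhere on $\Omega$. Consider the $N\times N$ matrix with entries

$$\operatorname{Re}\frac{p(2(j-k)/\beta)}{p(0)}.$$

It has rank at most $2T$, unit diagonal, and off-diagonal entries at most $4\beta$ in absolute value. Since $N\ge1/\varepsilon$ and $\varepsilon\le\varepsilon_0$, Lemma 1 applies and gives the claimed bound on $T$.

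*Case 2: $\beta_*>\beta$.* We show that the schedule is not $\varepsilon$-accurate. By $\ell^1$–$\ell^\infty$ duality, there are $c_\omega\in\mathbb C$ with

$$\sum_\omega|c_\omega|=1,\qquad\sum_\omega c_\omega e^{-\mathrm i\omega r_t}=0\ \ (1\le t\le T),\qquad\Big|\sum_\omega c_\omega\phi(\omega)\Big|=\beta_*.$$

Define unit vectors in $\mathbb C^\Omega$ by $b_\omega=\sqrt{|c_\omega|}$ and $v_\omega=c_\omega/b_\omega$, with $0/0=0$. Let $H=\operatorname{diag}(\omega)$, and let $J=I-2bb^\top$ be the real reflection in $b$.

Give half the agents the operator $(I+\mathrm iH)z+b$ and the rest $(I+\mathrm iJHJ)z-b$. Write these as $A_iz+g_i$, and note that $A_i^\top=A_i$. Start at $z^*=0$, so that $R=\zeta=1$.

Put $v_i(s)=e^{-s(I+\mathrm iH)}v$ for the first kind of agent and $v_i(s)=Je^{-s(I+\mathrm iH)}v$ for the second. For both kinds, $v_i'=-A_iv_i$ and

$$v_i(s)^\top g_i=\psi(s):=\sum_\omega c_\omega e^{-(1+\mathrm i\omega)s}.$$

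Since $\psi(r_t)=0$, the reflection $J$ fixes $e^{-r_t(I+\mathrm iH)}v$. So all the vectors $v_i(r_t)$ are equal.

Along the flow run, consider

$$Y(s)=\frac1m\sum_iv_i(\Lambda-s)^\top z_i(s).$$

Between communications, $Y'(s)=-\psi(\Lambda-s)$. At a communication all the $v_i$ agree and mixing preserves the average, so $Y$ does not jump. Also $Y(0)=0$, and $v_i(0)=v$ because $r_T=0$. The flow output therefore satisfies

$$\|\bar z^T\|\ge|v^\top\bar z^T|=\Big|\int_0^\Lambda\psi(s)\,ds\Big|=\beta_*>2\sqrt\varepsilon.$$

Finally, $\|H\|\le\kappa^{1/4}\varepsilon^{-1/2}\le\kappa^{3/8}$, so $\|A_i\|^2\le\kappa$. By Lemma 2, discretization changes the output by at most $4/\kappa<\sqrt\varepsilon$. ∎

## E Proof of Theorem 1

The bounds on $T_{\rm rand}$ and $T_{\rm det}$ follow from Theorems 3 and 4 with $\eta=\kappa^{-2}$.

For the upper bound on $T_{\rm fix}$, take $\eta=\kappa^{-2}$ and $K=\lfloor\kappa\rfloor$. Then $\vartheta\le1/4$, and the second term in Theorem 2(i) is at most $11R/\sqrt\kappa\le\sqrt\varepsilon R/2$. The first term falls below the same level after $O(\kappa\log(1/\varepsilon))$ rounds.

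For the lower bound, take an $\varepsilon$-accurate fixed schedule. If $\eta K\kappa\ge7$, then $K\ge2$ and $\vartheta\ge7/(2\pi)>(1-\kappa^{-2})^{-1/2}$. Starting the problem of (10) at $z_\infty$ gives $R=1$ and squared error at least $1/16$ in every round, a contradiction. So $\eta K<7/\kappa$.

The problem $V_i(z)=z$ forces $(1-\eta)^{KT}\le\sqrt\varepsilon$, and hence $\eta KT\ge\frac14\ln(1/\varepsilon)$. Therefore $T\ge\kappa\ln(1/\varepsilon)/28$. ∎

## F Proof of the Statistical Results

### F.1 Proof of Theorem 5

*(i)* Run the algorithm on both datasets with the same schedule and sample indices. Let $\delta$ be the expected distance between corresponding local models, averaged over the agents. Each agent draws its replaced sample with probability $1/n$, so (2) gives

$$\delta^+\le(1-\eta/2)\delta+2\eta G/n.$$

Mixing does not increase $\delta$. Thus $\delta\le4G/n$ throughout, and $\delta$ bounds the expected distance between the outputs.

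*(ii)* Let $\hat V_i$ be the empirical operators. Put $\bar g=\frac1m\sum_i\hat V_i(0)$ and $\hat\zeta^2=\frac1m\sum_i\|\hat V_i(0)\|^2$. Let $\hat\sigma^2$ be the empirical variance of $V_i(0;\xi)$, averaged over the agents. Then

$$\mathbb E\|\bar g\|^2=\frac{\sigma^2}{mn},\qquad\mathbb E\hat\zeta^2=\zeta^2+\frac{\sigma^2}n,\qquad\mathbb E\hat\sigma^2\le\sigma^2.$$

Condition on the data. Compare three runs with the same schedule and start: the stochastic run $z$, the exact run $u$ for $\hat V_i$, and the exact run $v$ for $\hat V_i-\bar g$.

The last problem has saddle point $0$ and dissimilarity at most $\hat\zeta$. After $K_0$ steps, (3) gives $\|v\|\le e^{-\eta K_0/2}D+2\hat\zeta$. By $\varepsilon$-accuracy,

$$\mathbb E\|\bar v^T\|^2\le\varepsilon\big(e^{-\eta K_0/2}D+2\hat\zeta\big)^2.$$

By (2) and (3), $\|u-v\|\le2\|\bar g\|$ and $\|u\|\le D+2\hat\zeta$ throughout.

Now condition also on the schedule and put $e=z-u$. The sampled operator at $u$ has variance at most $2\hat\sigma^2+2\kappa^2\|u\|^2$. Expanding one step gives

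$$\mathbb E\|e^+\|^2\le(1-2\eta+2\eta^2\kappa^2)\,\mathbb E\|e\|^2+4\eta^2\big(\hat\sigma^2+\kappa^2\|u\|^2\big).$$

The first coefficient is at most $1-\eta$, and mixing does not increase $\|e\|$. So $\mathbb E\|e\|^2\le4\eta\big(\hat\sigma^2+\kappa^2(D+2\hat\zeta)^2\big)$ throughout. Combine the three bounds by the triangle inequality and average over the data. ∎

### F.2 Proof of Theorem 6

Let $\tau$ be the common duration. If $\tau T\le1$, take $V(z;\xi)=z$ and start at $1/\sqrt n$. The squared error is at least $e^{-4}/n>1/(100n)$.

Otherwise $1/\tau<\kappa/(200n)$. Choose $\omega\in[16,16+2\pi/\tau]$ with $\omega\tau\in2\pi\mathbb Z$. Then $1+n\omega\le\kappa/10$. Let $\xi$ be Bernoulli with mean $1/n$, start at $0$, and take

$$V(z;\xi)=(1+\mathrm in\omega\xi)z+\sqrt n\,(\xi-1/n).$$

The population saddle point is $0$, and $\sigma\le1$. An agent whose dataset contains $N_i$ ones has

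$$\hat V_i(z)=(1+\mathrm i\omega N_i)z+\frac{N_i-1}{\sqrt n},\qquad z_i^*=\frac{1-N_i}{\sqrt n\,(1+\mathrm i\omega N_i)}.$$

Every $N_i$ is an integer, so all the agents resonate at once: one round of flow maps $z$ to $e^{-\tau}z+(1-e^{-\tau})z_i^*$. The flow output is therefore $(1-e^{-\tau T})\frac1m\sum_iz_i^*$.

We have $\sqrt n\operatorname{Re}z_i^*\ge\mathbf 1\{N_i=0\}-\omega^{-2}$ and $\Pr(N_i=0)\ge1/4$. So the expected real part of the flow output is at least $0.15/\sqrt n$.

The operators are affine, so the mean of the stochastic run given the data is the exact discrete run for $\hat V_i$. By Lemma 2 with $\ell=\kappa/10$ and $\rho=\hat\zeta$, this run is within $0.04\hat\zeta$ of the flow run. Since $\mathbb E\hat\zeta\le1/\sqrt n$, we obtain $|\mathbb E\bar z^T|\ge0.1/\sqrt n$. Jensen's inequality completes the proof. ∎

## References

- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18, 2009.
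- N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures Algorithms* 5, 1994.
- J.-B. Baillon. Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. *C. R. Acad. Sci. Paris* 280, 1975.
- A. Beznosikov, P. Dvurechensky, A. Koloskova, V. Samokhin, S. Stich and A. Gasnikov. Decentralized local stochastic extra-gradient for variational inequalities. *NeurIPS*, 2022.
- N. Bou-Rabee and J. M. Sanz-Serna. Randomized Hamiltonian Monte Carlo. *Ann. Appl. Probab.* 27, 2017.
- S. Busenberg, D. Fisher and M. Martelli. Minimal periods of discrete and smooth orbits. *Amer. Math. Monthly* 96, 1989.
- Y. Deng and M. Mahdavi. Local stochastic gradient descent ascent: convergence analysis and communication efficiency. *AISTATS*, 2021.
- F. Farnia and A. Ozdaglar. Train simultaneously, generalize better: stability of gradient-based minimax learners. *ICML*, 2021.
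- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. *ICML*, 2016.
- B. Le Bars, A. Bellet, M. Tommasi, K. Scaman and G. Neglia. Improved stability and generalization guarantees of the decentralized SGD algorithm. *ICML*, 2024.
- Y. Lei, Z. Yang, T. Yang and Y. Ying. Stability and generalization of stochastic gradient methods for minimax problems. *ICML*, 2021.
- P. Mackenzie. An improved hybrid Monte Carlo method. *Phys. Lett. B* 226, 1989.
- G. Malinovsky, D. Kovalev, E. Gasanov, L. Condat and P. Richtárik. From local SGD to local fixed-point methods for federated learning. *ICML*, 2020.
- P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov and E. Moulines. Refined analysis of federated averaging and federated Richardson–Romberg. *AISTATS*, 2025.
- K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. *COLT*, 2024.
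- H. Shapiro and R. Silverman. Alias-free sampling of random noise. *J. SIAM* 8, 1960.
- Z. Sun and E. Wei. A communication-efficient algorithm with linear convergence for federated minimax learning. *NeurIPS*, 2022.
- G. Wang and S. Kale. Faster rates for federated variational inequalities. arXiv:2602.09164, 2026.
- J.-K. Wang and A. Wibisono. Accelerating Hamiltonian Monte Carlo via Chebyshev integration time. *ICLR*, 2023.
- J. Yorke. Periods of periodic solutions and the Lipschitz constant. *Proc. Amer. Math. Soc.* 22, 1969.
- S. Zhang, S. Choudhury, S. Stich and N. Loizou. Communication-efficient gradient descent-accent methods for distributed variational inequalities: unified analysis and local updates. *ICLR*, 2024.
- M. Zhu, L. Shen, B. Du and D. Tao. Stability and generalization of the decentralized stochastic gradient descent ascent algorithm. *NeurIPS*, 2023.
- M. Zhu, Y. Sun, L. Shen, B. Du and D. Tao. Stability and generalization for distributed SGDA. arXiv:2411.09365, 2024.
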